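\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\vol}{\mathsf{Vol}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\exc}{\mathsf{excess}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\peak}{\mathsf{peak}}
\newcommand{\tot}{\mathsf{sum}}
\newcommand{\Sample}{\mathsf{Sample}}
\newcommand{\Est}{\mathsf{Estimate}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}

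\begin{document}
\title{The Query Complexity of the Exchange Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An exchange receives $n$ buy and sell orders and wants to maximize the volume traded. Garg and Sarswat proved that this takes $\Omega(n\sqrt{\log n})$ queries when a query may be any yes/no question about two prices, and left open the gap to the $O(n\log n)$ upper bound. We prove that $\Omega(n\log n)$ queries are needed, even for a bounded-error randomized algorithm that reports only the volume, on unit orders with prices in $\{1,\dots,n\}$.

More generally, for unit orders on $P\ge2$ price levels and $1/3\le\Delta\le n/100$, estimating the maximum volume within $\pm\Delta$ has randomized query complexity $\Theta(n\log(1+\min\{P,n/\Delta^2\}))$ and deterministic query complexity $\Theta(n\log\min\{P,n/\Delta\})$. The upper bounds use only comparisons. We also show that deterministic element distinctness on $\{1,\dots,n\}$ needs $\Omega(n\log n)$ such queries, improving Boppana's $\Omega(n\sqrt{\log n})$ bound.
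\end{abstract}

\paragraph{Key words:} Call Auctions, Query Complexity, Element Distinctness, Information Complexity.

\section{Introduction}

In a call auction, traders submit requests for a single product. A \emph{bid} offers to buy up to some quantity at no more than a limit price, and an \emph{ask} offers to sell up to some quantity at no less than a limit price. A bid can trade with an ask whose price is not higher than its own. A \emph{matching} is a collection of such trades that respects all the quantities, and its \emph{volume} is the total quantity traded. Different trades may take place at different prices. We consider two tasks.

\begin{description}
\item[Task 1:] Compute the largest volume of a matching.
\item[Task 2:] Estimate this volume within a given additive error $\Delta$.
\end{description}

Sorting the $n$ requests by price solves both tasks in $O(n\log n)$ time. Garg and Sarswat~\cite{GS24} showed that this is optimal for Task 1 if prices can only be compared. Prices on an exchange are small integers, however, and an algorithm could hash them or inspect their bits. For algorithms that may ask an arbitrary yes/no question about any two prices, the lower bound in~\cite{GS24} is $\Omega(n\sqrt{\log n})$, and it covers deterministic algorithms only. This leaves the following question.

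\begin{description}
\item\textbf{Can arbitrary queries, randomness, or a small error make the volume cheaper to find than the sorted order?}
\end{description}

We prove the following for requests of unit quantity with prices in $[n]=\{1,\dots,n\}$.

\begin{theorem}\label{thm:baby1}
Any randomized algorithm that solves Task 1 with probability at least $2/3$ on every input asks $\Omega(n\log n)$ questions in expectation on some input.
\end{theorem}

\begin{theorem}\label{thm:baby2}
For $1/3\le\Delta\le n/100$, a randomized algorithm can solve Task 2 with $O(n)$ questions if and only if $\Delta=\Omega(\sqrt n)$. A deterministic algorithm can do so if and only if $\Delta=\Omega(n)$.
\end{theorem}

Both are special cases of the tight bounds that we state after some preliminaries.

\subsection{Preliminaries}

Bids and asks are called \emph{orders}. An order has an id, a timestamp, a positive integer quantity, and a price in $[P]$. The input is a set $B$ of bids and a set $A$ of asks, with $n=|B|+|A|$. We write $\vol(\cdot)$ for the total quantity of a set of orders, $B_{\le p}$ and $A_{\le p}$ for the bids and asks priced at most $p$, and $\OPT$ for the largest volume of a matching. A \emph{unit order} has quantity one.

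\begin{definition}[$\Delta$-estimate]
Let $\bar q=(\vol(B)+\vol(A))/n$ be the average quantity. A \emph{$\Delta$-estimate} is a number within $\Delta\bar q$ of $\OPT$.
\end{definition}

For unit orders $\bar q=1$, and rounding a $1/3$-estimate gives $\OPT$ exactly. We use the two models of~\cite{GS24}. In both, the algorithm sees the whole input except the prices.

\begin{description}
\item[The comparison model:] A query tests whether one price is at most another.
\item[The binary query model:] A query names two orders and a function $f:[P]\times[P]\to\{0,1\}$, and returns the value of $f$ on their prices. The query is \emph{unary} if it names the same order twice.
\end{description}

A deterministic algorithm is a decision tree, and its cost is its depth. We may assume that it never asks a query whose answer is already determined, so the tree is finite. A randomized algorithm is a distribution over trees. It must succeed with probability at least $2/3$ on every input, and its cost is the expected number of queries on the worst input. Let $\mathsf R(n,P,\Delta)$ and $\mathsf D(n,P,\Delta)$ be the least randomized and deterministic costs of computing a $\Delta$-estimate in the binary query model.

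Entropy $H$ and mutual information $I$ are measured with natural logarithms. We will often use that the entropy of the leaf reached in a binary tree is at most its expected depth.

\subsection{Results, techniques, and discussion}

We first summarize what was known.

\begin{itemize}
\item A matching of maximum volume can be found in $O(n\log n)$ time~\cite{NP13,NSS21}.
\item Garg and Sarswat~\cite{GS24} reduced element distinctness on $[n]$ to two computations of $\OPT$. Boppana's bound for that problem~\cite{B94} then gave $\Omega(n\sqrt{\log n})$ binary queries for deterministic algorithms. They posed closing the gap to $O(n\log n)$ as an open problem.
\item Moran, Snir and Manber~\cite{MSM85} used Ramsey's theorem to transfer comparison lower bounds to arbitrary queries of bounded arity. This gives $\Omega(n\log n)$ when prices range over a sufficiently large domain, but it does not apply to prices in $[n]$.
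\end{itemize}

\begin{remark}
The open problem of~\cite{GS24} is phrased for algorithms that output a matching, and that version has a short answer. If the bids are priced $1,\dots,N$ and the ask prices are a permutation of $[N]$, the only perfect matching pairs equal prices. There are thus $N!$ different outputs, which forces $\Omega(N\log N)$ queries. The reduction in~\cite{GS24} proves more than its statement, since it looks only at the volume. The volume takes $O(n)$ values, so counting outputs is of no use, and this is the bound that we improve. Our lower bounds also apply to finding a maximum volume matching, fair or not, because a matching determines its volume.
\end{remark}

Our first two results determine the complexity for every accuracy in the stated range and every number of price levels. All implied constants are absolute.

\begin{restatable}[Result 1]{theorem}{resultone}\label{thm:rand}
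For all sufficiently large $n$, all $P\ge2$, and all $1/3\le\Delta\le n/100$,
\[
\mathsf R(n,P,\Delta)=\Theta\Big(n\log\big(1+\min\{P,\,n/\Delta^2\}\big)\Big).
\]
The lower bound holds for unit orders. The upper bound holds for arbitrary quantities in the comparison model.
\end{restatable}

\begin{restatable}[Result 2]{theorem}{resulttwo}\label{thm:det}
For all sufficiently large $n$, all $P\ge2$, and all $1/3\le\Delta\le n/100$,
\[
\mathsf D(n,P,\Delta)=\Theta\big(n\log\min\{P,\,n/\Delta\}\big).
\]
The lower bound holds for unit orders. The upper bound holds for arbitrary quantities in the comparison model.
\end{restatable}

Theorems~\ref{thm:baby1} and~\ref{thm:baby2} follow by taking $P=n$. The proof of Theorem~\ref{thm:det} also settles the problem on which the earlier lower bound rested.

\begin{restatable}[Result 3]{theorem}{resultthree}\label{thm:ed}
A deterministic algorithm that decides whether $x_1,\dots,x_n\in[n]$ are distinct needs at least $(1/20-o(1))\,n\ln n$ binary queries in the worst case.
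\end{restatable}

Theorem~\ref{thm:ed} fails for randomized algorithms. Choose a uniformly random set $U\subseteq[n]$, ask whether each $x_i$ lies in $U$, and compare the parity of the number of positive answers with that of $|U|$. The parities agree on every permutation. If some value is missing, they differ with probability $1/2$. So $2n$ queries suffice for bounded error, and Theorem~\ref{thm:baby1} cannot be obtained from element distinctness on $[n]$.

The lower bounds share a first step. We hide one small market among many others, in disjoint price ranges, and shuffle all the orders. A compression argument shows that few orders are ever queried together with another order of their own market. On the hidden market, the algorithm can therefore be simulated with unary queries. The inputs that reach a leaf of a unary tree form a product set, and from here the deterministic bound is short.

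For the randomized bound we encode set disjointness in the distributions from which the prices are drawn. A correct algorithm must reveal much information about these distributions. The difficulty is that, with independent prices, the fluctuations of supply and demand drown the signal. We cancel the fluctuations with extra orders described by a short message. This message destroys independence, so we need an information bound that survives conditioning on it. We obtain one that holds at every leaf of the tree, from a regret analysis in online learning.

The randomized upper bound alternates between cutting the orders into price ranges and discarding half of each range at random. The work and the error both decrease geometrically.

\subsection{Other related work}

We use the information bound for disjointness of Bar-Yossef, Jayram, Kumar and Sivakumar~\cite{BJKS04}. Embedding an instance at a random position is a standard direct sum device; see also the symmetrization method of~\cite{PVZ16}. Lemma~\ref{lem:regret} adapts the usual analysis of follow-the-regularized-leader~\cite{SS12}. Information bounds for interactive protocols on independent samples appear in~\cite{HOW18,ACST20}.

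For unit orders and $|B|=|A|$, computing $\OPT$ amounts to computing a one-sided two-sample Kolmogorov--Smirnov statistic. Approximating such statistics on a grid of quantiles, as our deterministic algorithm does, is a known idea (see, e.g.,~\cite{JNP25}). Repeated halving with geometrically weighted errors is familiar from quantile sketches~\cite{KLL16}. In the comparison model, van der Hoog, Rotenberg and Rutschmann~\cite{HRR26} recently gave bounds for element distinctness that are sensitive to the duplicates in the input.

\vspace{0.4cm}\noindent\textbf{Organization of the paper.} Section~\ref{sec:formula} recalls a formula for $\OPT$, and Section~\ref{sec:unary} reduces binary queries to unary ones. Sections~\ref{sec:det} and~\ref{sec:rand} prove the deterministic and randomized lower bounds. Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:conc} concludes.

\section{Exact demand-supply formula}\label{sec:formula}

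For an integer $p\ge0$, let
\[
\exc(p)=\vol(B_{\le p})-\vol(A_{\le p}),\qquad \gap=\max_{p\ge0}\exc(p).
\]
Since $\exc(0)=0$, the gap is nonnegative. The following standard fact is the tight form of the demand-supply inequality of~\cite{NP13,GS24}.

\begin{lemma}\label{lem:gap}
$\OPT=\vol(B)-\gap$.
\end{lemma}

\begin{proof}
Break every order into unit orders. A set of bids with highest price $p$ is contained in $B_{\le p}$, and the asks that can trade with one of its members are exactly $A_{\le p}$. The deficiency form of Hall's theorem gives the formula.
\end{proof}

The lower bounds use inputs of the following shape.

\begin{definition}[Book, stack]
An \emph{$(N,m)$-book} consists of $N$ unit bids and $N$ unit asks with prices in $[m]$. Ids and timestamps are fixed, so a book is a pair $(b,a)\in[m]^N\times[m]^N$.

A \emph{stack} of $(N,m)$-books $y_1,\dots,y_m$ is an $(mN,m^2)$-book formed as follows. Give the orders of $y_j$ the \emph{colour} $j$ and add $(j-1)m$ to their prices. Then assign the $mN$ bids to the bid ids by some bijection, and do the same for the asks.
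\end{definition}

Each $y_j$ has as many bids as asks, so the excess is zero between consecutive price ranges. Hence
\begin{equation}\label{eq:stack}
\text{the gap of a stack is }\max_j\gap(y_j).
\end{equation}
An algorithm for $n$ orders with prices in $[P]$ also handles $(mN,m^2)$-books whenever $2mN\le n$ and $m^2<P$. We simply add $n-2mN$ unit asks at price $m^2+1$, which cannot trade.

\section{From binary queries to unary queries}\label{sec:unary}

In this section we prove the simulation used in both lower bounds.

\begin{lemma}\label{lem:unary}
Let $m\ge2$, let $\mu$ be a distribution on $(N,m)$-books, and let $\cA$ be a deterministic or randomized binary query algorithm of cost $T$ on $(mN,m^2)$-books. There is a randomized algorithm $\cU$ on $(N,m)$-books that makes only unary queries and has the following properties.
\begin{itemize}
\item[(a)] On every input $x$, it returns the output of $\cA$, run with fresh coins, on a stack of $x$ and $m-1$ books from the support of $\mu$.
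\item[(b)] When $x\sim\mu$, its expected number of queries is at most $10T/m+8N$.
\end{itemize}
\end{lemma}

\begin{proof}
The algorithm $\cU$ picks $J\in[m]$ uniformly, sets $y_J=x$, and draws $y_j\sim\mu$ independently for $j\ne J$. It stacks the books using two independent uniformly random bijections and simulates $\cA$. It knows every colour, and every price outside colour $J$.

A query of $\cA$ that involves no order of colour $J$ is free. A query that involves exactly one such order costs one unary query. If a query involves two distinct orders of colour $J$, then $\cU$ reads both prices completely, unless it has already done so. Reading a price costs $\lceil\log_2m\rceil\le2\ln m$ unary queries. This proves (a).

Now let $x\sim\mu$. Call a query of $\cA$ \emph{internal} if it involves two distinct orders of the same colour, whatever that colour is. Let $X$ be the number of orders that take part in an internal query. The books $y_1,\dots,y_m$ are now independent samples from $\mu$, and $J$ is independent of these books, the bijections, and the coins of $\cA$. The expected number of queries of $\cU$ is therefore at most
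\begin{equation}\label{eq:cost}
\frac{2T}{m}+\frac{2\ln m}{m}\,\E X .
\end{equation}

We bound $\E X$ by describing the colouring $\chi$ of the $2mN$ ids. It is independent of the coins of $\cA$. It is uniform among the colourings that use each colour $N$ times on each side, so
\[
H(\chi)=2\ln\frac{(mN)!}{(N!)^m}\ge 2mN(\ln m-1).
\]
Record two bits for each query of $\cA$: its answer, and whether it is internal. Given the coins, these records form a prefix-free code, so their conditional entropy is at most $2T$. The record and the coins determine the graph on the ids whose edges are the internal queries. This graph has $X$ non-isolated vertices, and hence at most $2mN-X/2$ components. Each component has a single colour. Thus
\[
H(\chi)\le 2T+(2mN-\E X/2)\ln m .
\]
The two inequalities give $(\ln m)\,\E X\le4T+4mN$. Substituting in~\eqref{eq:cost} proves (b).
\end{proof}

\section{Deterministic lower bound}\label{sec:det}

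In this section we prove the lower bound in Theorem~\ref{thm:det}, and then Theorem~\ref{thm:ed}. Say that one side of a book is \emph{flat} if all prices in its range occur equally often on that side. A book with both sides flat has gap zero.

\begin{proposition}\label{prop:det}
Let $m\ge2$ and $s\ge1$ be integers. Suppose that a deterministic binary query algorithm $\cA$ on $(m^2s,m^2)$-books accepts whenever both sides are flat, and rejects whenever the bids are flat and the gap is at least $s$. Then its cost $T$ is at least $\frac{1}{10}m^2s(\ln m-11)$.
\end{proposition}

\begin{proof}
Put $N=ms$ and fix a flat vector $b\in[m]^N$. Let $\mu$ be the distribution of $(b,a)$, where $a\in[m]^N$ is a uniformly random flat vector. Apply Lemma~\ref{lem:unary}, and fix the coins of $\cU$ so that (b) still holds. Since $b$ is fixed, we obtain a unary decision tree on $a$. By (a) and~\eqref{eq:stack}, it accepts every flat $a$ and rejects every $a$ with $\gap(b,a)\ge s$.

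The vectors that reach an accepting leaf form a product $S_1\times\dots\times S_N$. Put $a_i^*=\max S_i$. The vector $a^*$ is accepted, so $\gap(b,a^*)<s$. If $a$ is a flat vector in this leaf, then $a\le a^*$ coordinatewise, and $a$ has the same multiset of entries as $b$. Therefore
\[
\sum_{i=1}^N(a_i^*-a_i)=\sum_{p=0}^{m-1}\big(\#\{i:b_i\le p\}-\#\{i:a_i^*\le p\}\big)\le ms=N .
\]
There are $\binom{2N}{N}\le4^N$ nonnegative integer vectors of length $N$ with sum at most $N$. So each leaf contains at most $4^N$ flat vectors.

The total number of flat vectors is $N!/(s!)^m\ge(m/e)^N$. Under $\mu$, the leaf thus has entropy at least $N(\ln m-1-\ln4)\ge N(\ln m-3)$. It follows that $10T/m+8N\ge N(\ln m-3)$, which is the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:det}]
Let $M=\min\{P,n/\Delta\}$, and suppose first that $M$ exceeds a large absolute constant. Set
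\[
m=\Big\lfloor\sqrt{\min\{P-1,\;n/(10\Delta)\}}\Big\rfloor,\qquad s=\lfloor n/(2m^2)\rfloor .
\]
Then $m^2<P$ and $n/4\le m^2s\le n/2$. Also $n/(2m^2)\ge5\Delta\ge2\Delta+1$, so $s>2\Delta$. Accepting when a $\Delta$-estimate is at least $m^2s-\Delta$ meets the hypothesis of Proposition~\ref{prop:det}, by Lemma~\ref{lem:gap}. The cost is therefore $\Omega(n\log m)=\Omega(n\log M)$.

For bounded $M$ we need only $\Omega(n)$. Take $\lceil n/2\rceil$ unit bids at price $1$ and $\lfloor n/2\rfloor$ unit asks at price $2$. An algorithm that makes fewer than $n/8$ queries leaves at least $n/5$ asks untouched. Lowering their prices to $1$ changes no answer, but raises $\OPT$ from $0$ to at least $n/5>2\Delta$.
\end{proof}

\subsection{Element distinctness on a small domain}

\resultthree*

\begin{proof}
Let $m=\lfloor\sqrt n\rfloor$. Given an $(m^2,m^2)$-book, run the distinctness algorithm on its ask prices followed by the constants $m^2+1,\dots,n$. It accepts exactly when the asks are flat. If the bids are flat and the gap is at least $1$, the asks are not flat, so it rejects. Proposition~\ref{prop:det} with $s=1$ gives the bound.
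\end{proof}

\section{Randomized lower bound}\label{sec:rand}

In this section we prove the lower bound in Theorem~\ref{thm:rand}.

\subsection{Useful lemmas}

In set disjointness, Alice holds $u\in\{0,1\}^k$ and Bob holds $v\in\{0,1\}^k$. They must decide whether $u_t=v_t=1$ for some $t$. If there is no such $t$, the pair is \emph{disjoint}.

\begin{theorem}[\cite{BJKS04}]\label{thm:disj}
There is an absolute constant $c_0>0$ such that, for every $k$, some distribution $\zeta$ on disjoint pairs has the following property. If a private-coin protocol solves disjointness with error at most $1/16$ on every input, then its transcript $\Pi$ satisfies $I(u,v;\Pi)\ge c_0k$ for $(u,v)\sim\zeta$.\footnote{The bound in~\cite{BJKS04} is on $I(u,v;\Pi\mid D)$, for an auxiliary variable $D$ that is independent of $\Pi$ given $(u,v)$. This quantity is at most $I(u,v;\Pi)$.}
\end{theorem}

Let $m=2k$ and $0<\delta\le1/2$. For $w\in[-1,1]^k$, define a distribution $\pi_w$ on $[m]$ by
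\[
\pi_w(2t-1)=\frac{1+\delta w_t}{m},\qquad \pi_w(2t)=\frac{1-\delta w_t}{m}\qquad(t\in[k]).
\]
All these probabilities lie between $1/(2m)$ and $3/(2m)$. For $\theta=(w,w')\in[-1,1]^m$, let $Q_\theta$ be the product distribution $\pi_w^{L}\times\pi_{w'}^{L}$ on $[m]^{2L}$.

Consider a unary decision tree on $[m]^{2L}$. We identify each node with the nonempty product set $R=S_1\times\dots\times S_{2L}$ of inputs that reach it, and put
\[
\sigma(R)=\sum_{i=1}^{2L}\frac1{|S_i|}.
\]
The next lemma gives a single distribution that, at every leaf with small $\sigma$, is almost as large as every $Q_\theta$.

\begin{lemma}\label{lem:regret}
For every unary decision tree on $[m]^{2L}$ and every $\lambda>0$, there is a probability distribution $\nu$ on the leaves such that, for all leaves $R$ and all $\theta\in[-1,1]^m$,
\[
\ln\frac{Q_\theta(R)}{\nu(R)}\le\frac{\lambda m}{2}+\frac{12\delta^2}{\lambda}\,\sigma(R).
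\]
\end{lemma}

\begin{proof}
For a node $R$, let $F_R(\theta)=\ln Q_\theta(R)-\lambda\|\theta\|^2/2$, where the norm is Euclidean. The function $\ln Q_\theta(R)$ is a sum of logarithms of positive affine functions of $\theta$, so $F_R$ is $\lambda$-strongly concave. Let $\theta_R$ be its maximizer on $[-1,1]^m$, and let $\Phi(R)=F_R(\theta_R)$. At the root, $\Phi=0$.

Define $\nu$ by a random walk from the root that moves from $R$ to its child $R'$ with probability
\[
\nu(R'\mid R)=Q_{\theta_R}(R')/Q_{\theta_R}(R).
\]
Fix such a step, and let $\gamma=\nabla F_{R'}(\theta_R)-\nabla F_R(\theta_R)$. For $\theta\in[-1,1]^m$, optimality of $\theta_R$ gives $\langle\nabla F_R(\theta_R),\theta-\theta_R\rangle\le0$. By strong concavity of $F_{R'}$,
\[
F_{R'}(\theta)\le F_{R'}(\theta_R)+\langle\gamma,\theta-\theta_R\rangle-\frac\lambda2\|\theta-\theta_R\|^2
\le F_{R'}(\theta_R)+\frac{\|\gamma\|^2}{2\lambda}.
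\]
Since $F_{R'}(\theta_R)=\Phi(R)+\ln\nu(R'\mid R)$, we obtain
\begin{equation}\label{eq:step}
\Phi(R')\le\Phi(R)+\ln\nu(R'\mid R)+\frac{\|\gamma\|^2}{2\lambda}.
\end{equation}

The step replaces one factor $S$ of $R$ by a subset $S'$. Let $\pi$ be the distribution of that coordinate under $Q_{\theta_R}$, and for $p\in[m]$ put
\[
\phi(p)=\frac{\mathbf 1_{S'}(p)}{\pi(S')}-\frac{\mathbf 1_S(p)}{\pi(S)} .
\]
Only the half of $\theta$ that governs this coordinate contributes to $\gamma$. The $t$-th entry of $\gamma$ in that half is $(\delta/m)(\phi(2t-1)-\phi(2t))$. Using the bounds on the probabilities,
\begin{align*}
\|\gamma\|^2&\le\frac{2\delta^2}{m^2}\sum_p\phi(p)^2
\le\frac{4\delta^2}{m}\sum_p\pi(p)\phi(p)^2
=\frac{4\delta^2}{m}\cdot\frac{\pi(S\setminus S')}{\pi(S)\,\pi(S')}\\
&\le24\delta^2\,\frac{|S|-|S'|}{|S|\,|S'|}
=24\delta^2\big(\sigma(R')-\sigma(R)\big).
\end{align*}
Summing~\eqref{eq:step} along the path to a leaf $R$ gives $\Phi(R)\le\ln\nu(R)+12\delta^2\sigma(R)/\lambda$. Finally, $\ln Q_\theta(R)\le\Phi(R)+\lambda m/2$ for every $\theta\in[-1,1]^m$.
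\end{proof}

\subsection{The reduction}

Fix an absolute constant $K\ge4$ so large that
\[
\varepsilon:=\frac{25\ln K}{K}+\ln\frac{K+1}{K-1}\le\min\Big\{\frac{c_0}{16},\frac12\Big\}.
\]

\begin{proposition}\label{prop:rand}
There are absolute constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ be even, and let $s\ge\max\{\Delta^2,4K^2\}$ be an integer. Any randomized binary query algorithm that computes a $\Delta$-estimate on $(4m^2s,m^2)$-books has cost at least $c\,m^2s\ln m$.
\end{proposition}

The proof occupies this subsection and the next. By taking the median of a constant number of runs, we may assume that the algorithm $\cA$ fails with probability at most $1/16$. Let $T$ be its cost. Set
\[
k=\frac m2,\quad L=ms,\quad N=4L,\quad\delta=\frac K{\sqrt s},\quad h=\delta s=K\sqrt s,\quad\eta=\Big\lfloor\frac h{10}\Big\rfloor .
\]
Then $\delta\le1/2$, $h\ge4\Delta$, and $h\ge32$. Hence $h/20\le\eta\le h/10\le s$. From a disjointness instance $(u,v)$ we build a random $(N,m)$-book $x$ in two steps.

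\medskip\noindent\textbf{Sampled orders.} Alice draws $L$ bid prices independently from $\pi_u$. Bob draws $L$ ask prices independently from $\pi_{-v}$. Together these have distribution $Q_\theta$, where $\theta=(u,-v)$. Their expected excess is $h(u_t+v_t)$ at the price $2t-1$, and zero at even prices.

\medskip\noindent\textbf{Correcting orders.} For $0\le p\le m$, let $d_p$ be the number of Alice's prices that are at most $p$, minus its expectation given $u$. She draws one uniform $\xi\in[0,1)$ and sets
\[
z_p=\lfloor d_p/\eta+\xi\rfloor,\qquad r_p=z_p-z_{p-1}\quad(p\ge1).
\]
Bob defines $d'_p,z'_p,r'_p$ from his prices in the same way. Let $Z=(z,z')$. We have $z_0=z_m=0$ and $|d_p-\eta z_p|<\eta$. Also
\[
\eta\sum_p|r_p|\le\sum_p|d_p-d_{p-1}|+m\eta\le2L+m\eta\le3L .
\]
The same statements hold for Bob.

For each $p\in[m]$, let $e_p=\eta(r_p-r'_p)$. Add $e_p$ asks at price $p$ if $e_p>0$, and $-e_p$ bids at price $p$ if $e_p<0$. Since $\sum_pe_p=0$, the two sides receive the same number of orders, and this number is at most $3L$. Add further bid--ask pairs at price $1$ until each side has $N$ orders. The sampled orders take the first $L$ ids on each side, and the others take the remaining ids in order of price. All prices other than the sampled ones are thus determined by $Z$.

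\begin{lemma}\label{lem:book}
For every outcome of the construction, $\gap(x)\le6h/5$ if $(u,v)$ is disjoint, and $\gap(x)\ge9h/5$ otherwise. For any distribution of $(u,v)$, we have $H(Z)\le2\varepsilon m$.
\end{lemma}

\begin{proof}
The added orders change the excess at $p$ by $-\eta(z_p-z_p')$. So $\exc(p)$ equals the expected excess of the sampled orders plus $(d_p-\eta z_p)-(d'_p-\eta z'_p)$. This last quantity has absolute value at most $2\eta\le h/5$, which proves the first statement.

For all reals $\alpha,\beta$ we have $\E_\xi\big|\lfloor\alpha+\xi\rfloor-\lfloor\beta+\xi\rfloor\big|=|\alpha-\beta|$. Given $u$, the difference $d_p-d_{p-1}$ is a centred binomial variable of variance at most $3s/2$. Thus
\[
\E|r_p|\le\frac{\sqrt{3s/2}}{\eta}\le\frac{25}{K}.
\]
Apply Gibbs' inequality with the distribution $j\mapsto\frac{K-1}{K+1}K^{-|j|}$ on the integers. It gives $H(r_p)\le\varepsilon$, and likewise $H(r_p')\le\varepsilon$. These $2m$ variables determine $Z$.
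\end{proof}

\noindent\textbf{The protocol.} Let $\mu$ be the distribution of $x$ when $(u,v)\sim\zeta$. Let $\cU$ be the algorithm that Lemma~\ref{lem:unary} gives for $\cA$ and $\mu$. On any input $(u,v)$, Alice and Bob do the following.
\begin{enumerate}
\item They draw their prices privately and exchange $z$ and $z'$.
\item Alice draws the coins $W$ of $\cU$, independently of everything else, and sends them.
\item They run $\cU$ on $x$. A query about a sampled order is answered by its owner. Any other query needs no communication, since both players know $Z$.
\item They declare the pair disjoint if the output of $\cU$ is at least $mN-3h/2$.
\end{enumerate}
Every book in the support of $\mu$ has gap at most $6h/5$. By Lemma~\ref{lem:book} and~\eqref{eq:stack}, the stack given to $\cA$ has gap at most $6h/5$ if $(u,v)$ is disjoint, and at least $9h/5$ otherwise. As $\Delta\le h/4<3h/10$, the protocol errs with probability at most $1/16$ on every input.

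\subsection{The information revealed}

From now on, $(u,v)\sim\zeta$. Each value of $(Z,W)$ determines a unary decision tree on the $2L$ sampled prices. Let $\Lambda$ be the leaf reached, so that the transcript is $(Z,W,\Lambda)$. By Lemma~\ref{lem:unary}(b), the expected depth $T'$ of $\Lambda$ satisfies
\begin{equation}\label{eq:Tprime}
T'\le10T/m+32L .
\end{equation}
Reaching a leaf $R$ requires the sampled prices to lie in the product set $R$. Hence, for every value $\mathbf z$ of $Z$ and every leaf $R$ of the corresponding tree,
\begin{equation}\label{eq:dom}
\Pr[Z=\mathbf z,\ \Lambda=R\mid\theta,W]\le Q_\theta(R).
\end{equation}
This inequality is all that we need about the dependence between $Z$ and the prices. We use it to bound $\E\,\sigma(\Lambda)$ from below and from above.

\medskip\noindent\textbf{The leaf has large $\sigma$.} Apply Lemma~\ref{lem:regret} with $\lambda=c_0/4$ to each tree, and call the resulting distribution $\nu_{Z,W}$. Let $\rho$ be the distribution of $Z$. Given $W$, the function $(\mathbf z,R)\mapsto\rho(\mathbf z)\nu_{\mathbf z,W}(R)$ is a probability distribution that does not depend on $\theta$. Mutual information is at most the expected divergence from any such distribution. Using Theorem~\ref{thm:disj}, the independence of $W$ and $\theta$, and~\eqref{eq:dom}, we get
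\[
\frac{c_0m}2\le I(\theta;Z,\Lambda\mid W)\le\E\ln\frac{Q_\theta(\Lambda)}{\rho(Z)\,\nu_{Z,W}(\Lambda)}
\le H(Z)+\frac{c_0m}8+\frac{48\delta^2}{c_0}\,\E\,\sigma(\Lambda).
\]
By Lemma~\ref{lem:book}, $H(Z)\le c_0m/8$. Since $m/\delta^2=L/K^2$, it follows that
\begin{equation}\label{eq:sigmalow}
\E\,\sigma(\Lambda)\ge c_1L,\qquad\text{where } c_1=\frac{c_0^2}{192K^2}.
\end{equation}

\noindent\textbf{Large $\sigma$ needs many queries.} By~\eqref{eq:dom} again, and since $H(Z)\le m\le L$,
\[
\E\ln\frac1{Q_\theta(\Lambda)}\le H(Z,\Lambda\mid\theta,W)\le H(Z)+H(\Lambda\mid Z,W)\le L+T'.
\]
Call a factor $S_i$ of $\Lambda$ \emph{small} if $|S_i|\le\sqrt m$. For $m\ge12$, a small factor has probability at most $3/(2\sqrt m)\le m^{-1/3}$ under every $\pi_w$. So the expected number of small factors is at most $3(L+T')/\ln m$. A small factor adds at most $1$ to $\sigma$, and any other factor adds at most $1/\sqrt m$. Therefore
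\begin{equation}\label{eq:sigmaup}
\E\,\sigma(\Lambda)\le\frac{3(L+T')}{\ln m}+\frac{2L}{\sqrt m}.
\end{equation}

Once $2/\sqrt m\le c_1/2$, inequalities~\eqref{eq:sigmalow} and~\eqref{eq:sigmaup} give $L+T'\ge(c_1/6)L\ln m$. With~\eqref{eq:Tprime},
\[
T\ge\frac{m^2s}{10}\Big(\frac{c_1}6\ln m-33\Big).
\]
This proves Proposition~\ref{prop:rand}.\qed

\subsection{Choosing the parameters}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rand}]
Let $M=\min\{P,n/\Delta^2\}$, and suppose first that $M$ exceeds a large absolute constant. Put $s_0=\lceil\max\{\Delta^2,4K^2\}\rceil$, which is $O(\Delta^2)$ because $\Delta\ge1/3$. Let $m$ be the largest even integer with $m^2\le\min\{P-1,n/(8s_0)\}$, and let $s=\lfloor n/(8m^2)\rfloor$. Then $m=\Omega(\sqrt M)$, $s\ge s_0$, and $n/16\le m^2s\le n/8$. The books in Proposition~\ref{prop:rand} have at most $n$ orders, and we obtain the bound $\Omega(n\log M)$.

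For bounded $M$ we have $n\log(1+M)=O(\min\{n,n^2/\Delta^2\})$, and the usual sampling bound suffices (compare~\cite{CEG95}). Take $\lceil n/2\rceil$ unit bids at price $1$ and $N=\lfloor n/2\rfloor$ unit asks with prices in $\{1,2\}$. Then $\OPT$ is the number of asks priced $1$. Let $\beta=(2\Delta+10\sqrt N)/N$, which is at most $1/4$ for large $n$. Consider two input distributions, in which each ask independently has price $1$ with probability $1/2$ and $1/2+\beta$, respectively.

By Chebyshev's inequality, in each case $\OPT$ is less than $5\sqrt N$ from its mean with probability at least $0.99$. A $\Delta$-estimate therefore distinguishes the two cases with error at most $1/3+0.01$. An algorithm of cost $T$ can be simulated by reading at most $2T$ prices in expectation. Reading a new ask adds at most $-\frac12\ln(1-4\beta^2)\le4\beta^2$ to the Kullback--Leibler divergence of the first transcript distribution from the second. The chain rule and Pinsker's inequality give $T\beta^2=\Omega(1)$. Thus $T=\Omega(\min\{n,n^2/\Delta^2\})$.
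\end{proof}

\section{Estimating the volume}\label{sec:alg}

In this section we prove the upper bounds in Theorems~\ref{thm:rand} and~\ref{thm:det}. Quantities are arbitrary, and prices are only compared. With unit-cost arithmetic and random draws, the running time is within a constant factor of the stated query bound plus $n$.

Inserting the orders into a balanced search tree, with one node for each distinct price, yields all the excesses and hence $\OPT$ with $O(n\log P)$ comparisons. It remains to prove the bounds that depend on $\Delta$.

\subsection{Useful lemmas and subroutines}

An \emph{item} has a price, a side, and a weight. The weight lies in $[0,1]$ for a bid item and in $[-1,0]$ for an ask item. Items in a list are ranked by price, with asks before bids at equal prices and remaining ties broken by position. Lists are not stored in ranked order. For a list $X$, let $\tot(X)$ be its total weight, and let $\peak(X)$ be the largest weight of a prefix in ranked order, including the empty prefix. Within one price the running sum first falls and then rises. So $\peak(X)$ is also the maximum, over $p\ge0$, of the weight of the items priced at most $p$.

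Split each order of quantity $q$ into $\lceil q/\bar q\rceil$ equal pieces. Give each piece its quantity divided by $\bar q$ as its weight, negated for asks. The resulting list $X$ has between $n$ and $2n$ items, and $\gap=\bar q\cdot\peak(X)$. By Lemma~\ref{lem:gap}, it suffices to estimate $\peak(X)$ within $\Delta$.

For $1\le\ell\le|X|$, repeated linear-time selection~\cite{BFPRT73} cuts $X$ into blocks $X_1,\dots,X_g$ of $\ell$ consecutive ranks in time $O(|X|\log(1+|X|/\ell))$. The last block may be shorter. We have
\begin{equation}\label{eq:blocks}
\peak(X)=\max_{i\in[g]}\Big(\sum_{j<i}\tot(X_j)+\peak(X_i)\Big).
\end{equation}

The subroutine $\Sample(X,r)$ draws $r$ items of $X$ uniformly with replacement. Independently for each draw, it replaces the weight $w$ by its sign with probability $|w|$, and by $0$ otherwise.

\begin{lemma}\label{lem:sample}
If $Y=\Sample(X,r)$, then for every $y>0$,
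\[
\Pr\Big[\,\Big|\frac{|X|}r\,\peak(Y)-\peak(X)\Big|>y\Big]\le4\exp\Big(-\frac{ry^2}{2|X|^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $G^+(p)$ be the probability that a draw has price at most $p$ and new weight $+1$. Define $G^-(p)$ similarly for the weight $-1$. The items of $X$ priced at most $p$ have total weight $|X|(G^+(p)-G^-(p))$.

The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{M90} states that the empirical distribution function of $r$ independent samples deviates from the true one by more than $\tau$ somewhere with probability at most $2e^{-2r\tau^2}$. Apply it with $\tau=y/(2|X|)$ to the variable that equals the price when the new weight is $+1$, and $P+1$ otherwise. Do the same for $-1$, and take a union bound.
\end{proof}

\subsection{Deterministic algorithm}

Cut $X$ into blocks of size $\ell=\lceil\Delta\rceil$, and evaluate~\eqref{eq:blocks} with $\max\{0,\tot(X_i)\}$ in place of $\peak(X_i)$. A proper prefix of a block has weight at most $\ell-1<\Delta$, so the error is less than $\Delta$. The cost is $O(n\log(n/\Delta))$. This completes the proof of Theorem~\ref{thm:det}.\qed

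\subsection{Randomized algorithm}

The randomized algorithm can afford much longer blocks, because it estimates the peak inside each block in linear time.

\begin{algorithm}[H]
\caption{Estimating the peak of a list whose length is a power of $16$}
\begin{algorithmic}
\Function{$\Est$}{List $X$}
\If{$|X|=1$}
\State \Return $\max\{0,\tot(X)\}$
\EndIf
\State $Y\leftarrow\Sample(X,|X|/2)$
\State Cut $Y$ into blocks $Y_1,\dots,Y_8$ of size $|X|/16$
\State \Return $2\max_{i\in[8]}\big(\sum_{j<i}\tot(Y_j)+\Est(Y_i)\big)$
\EndFunction
\end{algorithmic}
\end{algorithm}

On $\ell$ items, the running time satisfies $t(\ell)\le8t(\ell/16)+O(\ell)$, so $t(\ell)=O(\ell)$.

\begin{lemma}\label{lem:est}
For any list $X$ and any $\Delta>0$, one can estimate $\peak(X)$ within $\Delta$, with probability at least $9/10$, in time $O(|X|\log(2+|X|/\Delta^2))$.
\end{lemma}

\begin{proof}
Let $\kappa$ be a positive integer, to be chosen below. If $|X|<16\kappa$, sort $X$ and compute the peak exactly. Otherwise, let $\ell$ be the largest power of $16$ that is at most $|X|/\kappa$. Cut $X$ into $g\le16\kappa$ blocks of size $\ell$, padding the last one with zero-weight copies of one of its items. Evaluate~\eqref{eq:blocks} with $\Est(X_i)$ in place of $\peak(X_i)$. In both cases the time is $O(|X|\log(2\kappa))$.

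At recursion depth $j\ge0$ there are $g\,8^j$ calls, each on $\ell/16^j$ items. Put
\[
y_j=2\sqrt{\ell\,16^{-j}\ln(80g\,16^j)} .
\]
Consider a call at depth $j$ on a list $X'$, and let $Y'$ be its sample. By Lemma~\ref{lem:sample}, conditional on $X'$, the probability that $|2\peak(Y')-\peak(X')|>y_j$ is at most $1/(20g\,16^j)$. The probability that this happens in any call is at most $\sum_{j\ge0}2^{-j}/20=1/10$.

Suppose that it never happens. By~\eqref{eq:blocks}, the error of a call at depth $j$ is at most $y_j$ plus twice the largest error of its recursive calls. Calls on one item are exact. The final error is thus at most
\[
\sum_{j\ge0}2^jy_j=O\big(\sqrt{\ell\ln(2g)}\big)\le C\sqrt{|X|}\;\kappa^{-1/4},
\]
for an absolute constant $C$. Taking $\kappa=\lceil(C^2|X|/\Delta^2)^2\rceil$ proves the lemma.
\end{proof}

If $\Delta\le\sqrt n$, Lemma~\ref{lem:est} gives the bound $O(n\log(1+n/\Delta^2))$ directly.

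If $\Delta>\sqrt n$, first draw $Y=\Sample(X,r)$ with $r=\lceil32|X|^2/\Delta^2\rceil$. By Lemma~\ref{lem:sample}, $(|X|/r)\peak(Y)$ is within $\Delta/2$ of $\peak(X)$, except with probability $4e^{-4}<0.08$. Apply Lemma~\ref{lem:est} to $Y$ with error $\Delta'=r\Delta/(2|X|)$, and multiply the result by $|X|/r$. Since $r/\Delta'^2\le1/8$, the number of comparisons is
\[
O(r)=O(n^2/\Delta^2)=O\big(n\log(1+n/\Delta^2)\big).
\]
The total error is at most $\Delta$ with probability at least $0.82$. This completes the proof of Theorem~\ref{thm:rand}.\qed

\section{Conclusions}\label{sec:conc}

Throughout the range considered here, arbitrary binary queries save at most a constant factor over comparisons in estimating the maximum volume. Randomness does not help with the exact volume, but it lowers the error attainable with linearly many queries from order $n$ to order $\sqrt n$. Two questions remain.
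\begin{itemize}
\item We have not optimized constants. What is the leading constant for computing $\OPT$ exactly, and is it smaller for binary queries than for comparisons?
\item Our lower bounds charge for each bit learned about the prices, so they do not apply to a word RAM. There, prices in $[n]$ can be sorted in linear time. Can $\OPT$ be computed in linear time for arbitrary word-size prices?
\end{itemize}

\end{document}
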